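# On the effect of a rough mean on volatility estimation in nonlinear AR(1)-models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hoffmann (1999) showed that the conditional variance of a nonlinear first-order autoregression can be estimated at the classical Besov rates when the mean has smoothness $s_1>1+1/p_1$. We keep his other assumptions and determine the minimax $L_{p'}$ rate, up to logarithms, for every $s_1>1/p_1$. Its exponent is the smallest of four explicit numbers. Over Hölder classes the mean contributes the term $n^{-2s_1/(2s_1+1)}$, so that with a rough mean autoregression is harder, by a power of $n$, than regression with equidistant or i.i.d. design. The lower bound comes from a simulation theorem: an ergodic AR(1) chain can imitate any equidistributed sequential design. It requires that the constants in the assumptions are not too stringent. The least favourable chains depend on $n$, have nearly lattice innovations, and have no uniform lower bound on their volatility.

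*Keywords:* Minimax lower bounds; Volatility function; Nonlinear autoregression; Besov spaces; Martingale regression; Feedback coding

## 1. Introduction

### 1.1. Motivation

The volatility of an autoregression is usually estimated by methods borrowed from regression (Härdle and Tsybakov, 1997; Fan and Yao, 1998). For smooth homoscedastic models, the local asymptotic equivalence of Grama and Neumann (2006) supports this analogy. Hoffmann (1999) pursued it under a weak ergodicity condition, with no regularity of the innovation density. He obtained the regression rates over Besov classes, assuming enough smoothness of the mean for its estimation to have no effect. We ask how far this last assumption can be relaxed.

In regression the answer is known. Let the mean and the variance have Hölder smoothness $s_1$ and $s_2$. Hall and Carroll (1989) found that smoothing squared residuals adds a term $n^{-2s_1/(2s_1+1)}$ to the usual error $n^{-s_2/(2s_2+1)}$. Wang et al. (2008) showed that this term is not optimal for an equidistant design, where differences of neighbouring responses do better. Shen et al. (2020) obtained a further gain for i.i.d. designs. For constant variance and multivariate i.i.d. designs, see Aronow and Lopatto (2026) and Dobriban et al. (2026).

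One might expect an ergodic autoregression to behave like an i.i.d. design. Under Hoffmann's assumptions it does not: the term of Hall and Carroll is unavoidable.

| Model | Term due to the mean | Harmless if and only if |
|---|---|---|
| i.i.d. design | $n^{-4s_1s_2/(4s_1s_2+2s_1+s_2)}$ | $s_1\ge s_2/(4s_2+2)$ |
| Equidistant design | $n^{-2s_1}$ | $s_1\ge s_2/(4s_2+2)$ |
| AR(1) class of Section 2, $s_2>1$, up to logarithms | $n^{-2s_1/(2s_1+1)}$ | $s_1\ge s_2/(2s_2+2)$ |

The first two rates hold uniformly over error laws with bounded fourth moment. The gap therefore cannot be attributed to the innovation law alone. Sequential sampling is known to make the estimation of a coefficient harder in linear models (Khamaru et al., 2021; Lin et al., 2023). Our concern is with a variance function, and with data produced by a single ergodic scalar Markov chain.

### 1.2. Outline

We observe $X_0,\dots,X_n$, where

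$$X_{t+1}=m(X_t)+\sigma(X_t)\varepsilon_{t+1},\qquad X_0=x_0. \tag{1.1}$$

The $\varepsilon_t$ are i.i.d. with density $g$, mean 0 and variance 1. On $D=[0,1]$ we assume $m\in B_{s_1p_1q_1}$ and $\sigma^2\in B_{s_2p_2q_2}$, with $s_1>1/p_1$ and $\bar s:=s_2-1/p_2>1$. Under the assumptions of Section 2, the minimax exponent for $\sigma^2$ in $L_{p'}(D)$ is $\alpha=\min_i\alpha_i$, where

$$\alpha_1=\frac{s_2}{2s_2+1},\quad \alpha_2=\frac{\bar s+1/p'}{2\bar s+1},\quad \alpha_3=\frac{2s_1}{2s_1+1},\quad \alpha_4=\frac{2s_1(\bar s+1/p')}{(2s_1+1)\bar s+2/p_1}. \tag{1.2}$$

The first two are Hoffmann's dense and sparse exponents. The last two are due to the mean.

The lower bound has two parts. First, as in Wang et al. (2008), we let a random mean imitate extra variance. We choose each design point so that the posterior law of the mean at that point is a prescribed Gaussian. This is the feedback code of Schalkwijk and Kailath (1966); see also Shayevitz and Feder (2011). It requires tuning a location and a scale with one real design variable, which a Peano curve achieves when $s_1<1/2$.

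Second, we make an AR(1) chain carry out this design. The chain records its history in the low-order digits of its state, which nearly lattice innovations do not erase. A small random perturbation of $m$ conceals the lattice from the statistician.

For the upper bound we retain Hoffmann's subsampling at stopping times and his use of predictable residuals. We replace his preliminary estimator of $m$ by a sequential predictor whose cumulative error is controlled for every adapted design.

### 1.3. Contents

Section 2 defines the parameter class and Section 3 the estimator. The theorems are stated in Section 4 and proved in Section 5.

## 2. Assumptions

With $\omega_r$ the modulus of smoothness on $D$, put

$$\|f\|_{spq}=\|f\|_p+\big\|\big(2^{js}\omega_{\lfloor s\rfloor+1}(f,2^{-j})_p\big)_{j\ge0}\big\|_{\ell_q}.$$

Fix a Lipschitz kernel $K$ supported in $[-1,1]$ with $\int K=1$, and write $K_h=h^{-1}K(\cdot/h)$. Let $h_N=N^{-\vartheta}$ with $1/3<\vartheta<1/2$; these are the bandwidths of Hoffmann's Theorem 2. For definiteness, $x_0=-1$.

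**A1.** On $D$, the functions $m$ and $\sigma^2$ are continuous, $\|m\|_{s_1p_1q_1}\le M_1$ and $\|\sigma^2\|_{s_2p_2q_2}\le M_2$.

**A2.** The chain has a unique stationary law, which has a density $\mu\ge v>0$ on $D$. For some fixed $\Gamma>0$ and all $N\ge1$, $\gamma\ge1$,

$$\sup_{x\in D}E|\mu_N(x)-\mu(x)|^\gamma\le M_3(\gamma)N^{-\Gamma\gamma},\qquad \mu_N(x)=\frac1{N+1}\sum_{t=0}^NK_{h_N}(X_t-x).$$

**A3.** $E|\varepsilon_1|^\gamma\le M_4^\gamma\gamma^{\gamma/2}$ for all $\gamma\ge1$.

For $g$ satisfying A3, let $\Sigma(g)$ be the set of pairs $(m,\sigma)$ of Borel functions on $\mathbb R$ satisfying A1 and A2.

**Remarks.**

1. These are Assumptions A1–A3 of Hoffmann (1999), with the kernel and the bandwidth made explicit.
2. A lower bound needs a class that is not too small. We call the constants *admissible* if $v\le1/4$, $\Gamma\le1/2-\vartheta$, and $M_3(\gamma)$ and $M_4$ exceed thresholds depending only on $\gamma,K,\vartheta,M_1$. The radii $M_1,M_2>0$ are arbitrary. The upper bound holds for any constants and any $x_0$.

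The letters $c,C$ denote positive constants that do not depend on $n$ or on the member of the class. Throughout, $n$ is large.

## 3. The estimating procedure

### 3.1. General setting

Suppose that $1/p_1<s_1<1$; larger values of $s_1$ are treated at the end of this section. Let the integer $B$ bound $|m|$ and $\sigma^2$ on $D$ throughout the class. By A3 there is $\tau$ such that $Ee^{u\sigma(x)\varepsilon_1}\le e^{\tau^2u^2/2}$ for $x\in D$ and $u\in\mathbb R$. Put

$$\chi=\frac1{4(\tau^2+B^2)},\qquad r=\lfloor s_2\rfloor+1,\qquad c_0=\frac v{16\|K\|_\infty}.$$

Let $I\subset D$ be a dyadic interval of length $h$. Cut it into $2r$ equal parts. For each part, retain the first $\lfloor c_0nh/(2r)\rfloor$ times $t<n$ at which $X_t$ visits it. The set $S_I$ of retained times has at most $N_I=2r\lfloor c_0nh/(2r)\rfloor$ elements, and the event $\{t\in S_I\}$ is determined by $X_0,\dots,X_t$.

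An element $f$ of the dictionary $\mathcal F_I$ consists of a partition of $I$ into finitely many dyadic intervals, say $k(f)$, and a step function on that partition with values in $\mathcal V=n^{-1}\mathbb Z\cap[-B,B]$. Give it the weight $\pi_f=(4\,\#\mathcal V)^{-k(f)}$. Partitions are counted by the Catalan numbers, so $\sum_f\pi_f=1/2$. Define

$$\hat m_{I,t}=\frac{\sum_f\pi_fe^{-\chi \mathcal L_t(f)}f}{\sum_f\pi_fe^{-\chi \mathcal L_t(f)}},\qquad \mathcal L_t(f)=\sum_{i\in S_I,\ i<t}\{X_{i+1}-f(X_i)\}^2.$$

This is exponential weighting (Vovk, 1990; Yang and Barron, 1999), with tree weights as in Willems et al. (1995).

**Definition 1.** $\hat P_I$ is the least squares polynomial of degree less than $r$ fitted to the points

$$\big(X_t,\ \{X_{t+1}-\hat m_{I,t}(X_t)\}^2\big),\qquad t\in S_I.$$

If it is not unique, $\hat P_I=0$.

### 3.2. Algorithm

Set

$$\beta=\alpha_1\wedge\alpha_3,\qquad \beta_*=\frac{\bar s}{\bar s+1/p'}(\alpha_2\wedge\alpha_4),$$

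and note that $\beta_*\le\beta<1/2$. Let $a_j=2^{-j}n^{-\beta_*}$ for $0\le j\le j_n$, where $j_n$ is the last index with $a_j\ge n^{-\beta}$. Let $\ell_j$ be the largest power of $1/2$ not exceeding

$$a_0^{1/\bar s}\quad(j=0),\qquad\qquad (na_j^2)^{-1}\vee n^{-1/(2\bar s+1)}\quad(j\ge1).$$

Then

$$\ell_j\ge n^{-1/3}/2,\qquad n\ell_ja_j^2\ge1/2. \tag{3.1}$$

Let $\hat Q_j$ equal $\hat P_I$ on each dyadic interval $I$ of length $\ell_j$. Put $\tau_j=K_0a_j\log n$, for a large constant $K_0$.

**Definition 2.** Start from $f_0=\hat Q_0$. For $j\ge1$, let $f_j(x)$ be the point of $[f_{j-1}(x)-\tau_{j-1},f_{j-1}(x)+\tau_{j-1}]$ nearest to $\hat Q_j(x)$. The estimator $\hat\sigma_n^2$ is $f_{j_n}$, truncated to $[0,B]$.

**Remarks.**

1. The pointwise comparison of scales is in the spirit of Lepski et al. (1997). Our estimator uses the smoothness indices, and we make no claim of adaptivity.
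2. Direct computation gives
$$\alpha_4<\alpha_2\iff s_1-1/p_1<\bar s\,(1/2-s_1). \tag{3.2}$$
Hence $\alpha=\alpha_1\wedge\alpha_2$ whenever $s_1\ge1/2$ and $s_1>1/p_1$. If $s_1\ge1$ and $s_1>1/p_1$, then $B_{s_1p_1q_1}$ embeds into some $B_{sp\infty}$ with $1/2\le s<1$ and $s>1/p$. We run the procedure with $(s,p)$, which leaves $\alpha$ unchanged.

## 4. Results

**Definition 3.** For $1\le p'<\infty$, the risk of an estimator $\hat f$ at the innovation density $g$ is

$$R_n(\hat f,g)=\sup_{(m,\sigma)\in\Sigma(g)}\Big\{E\int_D|\hat f-\sigma^2|^{p'}\Big\}^{1/p'}.$$

### 4.1. Lower bounds

**Theorem 1.** *Let $1\le p_i,q_i\le\infty$ and $s_2>1+1/p_2$, and let the constants be admissible. For every large $n$ there is a density $g_n$ satisfying A3 such that*

$$\inf_{\hat f}R_n(\hat f,g_n)\ge\begin{cases}c\,n^{-\alpha}(\log n)^{-3},& s_1>1/p_1,\\ c\,(\log n)^{-2},&0<s_1<1/p_1.\end{cases}$$

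*The infimum is over all estimators, including those that use $g_n$.*

The proof passes through a sequential experiment. Put

$$b=\tfrac1{10}\wedge\tfrac{M_1}{16},\qquad w=\frac b{8\log n},\qquad D_1=[-b,1+b],\qquad D_2=[-2b,1+2b].$$

Let $\Theta_n$ consist of the pairs $(m,\sigma)$ of continuous functions on $D_2$ such that

$$\|m\|_{s_1p_1q_1}\le M_1/2,\qquad\|\sigma^2\|_{s_2p_2q_2}\le M_2,\qquad|m+4b|\le b/4,\qquad w\le\sigma\le2w.$$

A *rule* is a sequence of Borel maps $x_t:\mathbb R^{t-1}\to D_1$, $1\le t\le n$. It defines the experiment

$$Y_t=m(x_t)+\sigma(x_t)\xi_t,\qquad x_t=x_t(Y_1,\dots,Y_{t-1}),\qquad\xi_t\ \text{i.i.d. }N(0,1). \tag{4.1}$$

The rule is *$C_0$-equidistributed* if, for all values of the responses, all $k\le n$ and all intervals $J\subset D_1$,

$$\Big|\#\{t\le k:x_t\in J\}-k\frac{|J|}{|D_1|}\Big|\le C_0\sqrt k. \tag{4.2}$$

**Theorem 2.** *Fix $C_0,\gamma_0>0$ and admissible constants, the thresholds being now allowed to depend on $C_0$. Let $n$ be large. For every $C_0$-equidistributed rule and every prior $\Pi$ on $\Theta_n$, there are a density $g$ satisfying A3, a prior $\tilde\Pi$ on $\Sigma(g)$, and a parameter-free randomized map $\mathcal T$, such that the following two laws are within $n^{-\gamma_0}$ in total variation:*

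- *the law of $(\sigma|_D,X_1,\dots,X_n)$ in (1.1) under $\tilde\Pi$;*
- *the law of $(\sigma|_D,\mathcal T(Y_1,\dots,Y_n))$ in (4.1) under $\Pi$.*

**Remark.** The chains constructed have bounded $m$, bounded positive $\sigma$, and an almost constant stationary density on $D$. However, $g$ is concentrated near a fine lattice, $\sigma$ is of order $1/\log n$ on $D_2$ and much smaller outside it, and the fixed initial condition is used. All this is allowed by A1–A3. We do not claim the exponents $\alpha_3,\alpha_4$ for Gaussian innovations, for a stationary start, or under Hoffmann's alternative conditions B1–B4, which include a uniform lower bound on $\sigma$.

### 4.2. Upper bounds

**Theorem 3.** *Let $1\le p_i<\infty$, $1\le q_i\le\infty$, $s_1>1/p_1$ and $s_2>1+1/p_2$. If $K_0$ is large enough, then uniformly over $g$ satisfying A3,*

$$R_n(\hat\sigma_n^2,g)\le C\,n^{-\alpha}(\log n)^2.$$

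**Remarks.** The following statements concern admissible constants and hold up to logarithms.

1. For $s_1>1/p_1$, Hoffmann's rate for $\sigma^2$ is attainable if and only if $\alpha_3\wedge\alpha_4\ge\alpha_1\wedge\alpha_2$. His condition $s_1>1+1/p_1$ can thus be replaced by $s_1\ge1/2$, $s_1>1/p_1$. No number below $1/2$ works for all $s_2$, and for $s_1<1/p_1$ there is no polynomial rate at all.
2. We have $\alpha_4<\alpha_3$ exactly when $p'>p_1(s_1+1/2)$. If the inequalities in (3.2) hold, $\alpha_4$ is the smallest exponent for all large $p'$.
3. For Hölder balls ($p_i=q_i=\infty$, $s_1>0$, $s_2>1$) the exponent is $\alpha_1\wedge\alpha_3$. Theorem 1 gives the lower bound. For the upper bound, embed the balls in Besov balls with $p_1=p_2$ finite and so large that $\alpha_2\ge\alpha_1$ and $\alpha_4\ge\alpha_3$. For example, $s_1=1/4$ and $s_2=3/2$ give $n^{-1/3}$, against $n^{-3/8}$ in both regression models.

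## 5. Proofs

### 5.1. Proof of Theorem 1

On $\Theta_n$ we have $\sigma^2\le1$, so estimators may be truncated to $[0,1]$ and the loss is at most 1. By Theorem 2, $\inf_{\hat f}R_n(\hat f,g)^{p'}$ is at least the Bayes risk in (4.1) minus $n^{-\gamma_0}$. Since $\gamma_0$ is arbitrary, it suffices to bound Bayes risks in (4.1).

Let $(u_t)$ be the van der Corput sequence, mapped affinely into $D_1$. Its points are distinct, and it satisfies (4.2) with $C\log(k+1)$ on the right (Kuipers and Niederreiter, 1974, Ch. 2). Every rule with $|x_t-u_t|\le n^{-1/2}$ is therefore $C_0$-equidistributed, for an absolute constant $C_0$.

Fix a $C^\infty$ function $\Psi$ supported in $[0,1]$, with $0\le\Psi\le1$ and $\Psi(1/2)=1$.

#### 5.1.1. The exponents $\alpha_1$ and $\alpha_2$

This part is classical. Take $x_t=u_t$, $m=-4b$ and

$$\sigma^2(x)=w^2+a\sum_{i=1}^kv_i\Psi^2(x/h-i+1),$$

with $(v_i)$ uniform on $\{0,1\}^k$. The two choices are:

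- dense case: $k=1/h=\lceil n^{1/(2s_2+1)}\rceil$ and $a=h^{s_2}(\log n)^{-3}$;
- sparse case: $k=1$, $h=n^{-1/(2\bar s+1)}$ and $a=h^{\bar s}(\log n)^{-3}$.

The perturbation has norm at most $Cah^{-s_2}(kh)^{1/p_2}\to0$, so these pairs lie in $\Theta_n$. Changing one $v_i$ gives a Kullback divergence at most $Cnha^2/w^4\to0$. By Assouad's argument, the Bayes risk is at least $ca^{p'}kh$. This gives the two bounds.

#### 5.1.2. The exponents $\alpha_3$ and $\alpha_4$

We need $\alpha_3$ only if $\alpha_3<\alpha_1$, and $\alpha_4$ only if $\alpha_4<\alpha_2$. In both cases $s_1<1/2$, by (1.2) and (3.2). Choose, respectively,

$$\bar a=n^{-\alpha_3},\ \ \lambda=1,\qquad\text{or}\qquad\bar a=n^{-\alpha_4\bar s/(\bar s+1/p')},\ \ \lambda=\bar a^{1/\bar s}.$$

Then $\bar a\lambda^{1/p'}$ equals $n^{-\alpha_3}$ or $n^{-\alpha_4}$, and

$$\bar a^{1/2}(n\bar a)^{s_1}\lambda^{1/p_1}=1,\qquad\bar a\le\lambda^{\bar s},\qquad n\bar a^2\lambda\ge1. \tag{5.1}$$

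Put $a=\bar a(\log n)^{-3}$, $A(x)=\sqrt a\,\Psi(x/\lambda)$ and $R=\log n$. Divide $D_1$ into equal cells of length $\delta\in[1/(2n\bar a),1/(n\bar a)]$. By (5.1), $\delta\le\lambda\wedge n^{-1/2}$.

Let $\phi=(\phi_1,\phi_2)$ be a $\frac12$-Hölder map of $[0,1]$ onto $[-1,1]^2$ with $\phi(0)=\phi(1)=0$. Hilbert's curve with two segments attached is such a map (Sagan, 1994). Consider two hypotheses.

- $H_0$: $m=-4b$ and $\sigma^2=w^2+A^2$.
- $H_1$: $m=-4b+f_\theta$ and $\sigma^2=w^2$.

Here the $\theta_i$ are i.i.d. $N(0,1)$, and if $x$ has relative position $z\in[0,1]$ in cell $i$, then

$$f_\theta(x)=2A(x)\{R\phi_1(z)+\theta_i\phi_2(z)\}.$$

**Lemma 1.** *There is a rule with $|x_t-u_t|\le\delta$ for which the total variation distance between the laws of $(Y_1,\dots,Y_n)$ under $H_0$ and under the mixture $H_1$ tends to 0.*

We check membership in $\Theta_n$. Under $H_0$, $\|A^2\|_{s_2p_2q_2}\le Ca\lambda^{-\bar s}\to0$ and $a\le w^2$. Under $H_1$, condition on $\max_i|\theta_i|\le R$, an event whose probability tends to 1. Then $f_\theta$ is supported in $[0,\lambda]$, $\|f_\theta\|_\infty\le4R\sqrt a\to0$, and

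$$|f_\theta(x)-f_\theta(y)|\le CR\sqrt a\,\{1\wedge(|x-y|/\delta)^{1/2}\}.$$

Thus $\omega_1(f_\theta,u)_{p_1}\le CR\sqrt a\,\lambda^{1/p_1}\{1\wedge(u/\delta)^{1/2}\}$. Since $s_1<1/2$, (5.1) gives

$$\|f_\theta\|_{s_1p_1q_1}\le CR\sqrt a\,\lambda^{1/p_1}\delta^{-s_1}\le C(\log n)^{-1/2}.$$

Both hypotheses therefore lie in $\Theta_n$. Their variance functions are at $L_{p'}$ distance $ca\lambda^{1/p'}$. Give each hypothesis prior mass $1/2$. By Lemma 1 the Bayes risk is at least $c(a\lambda^{1/p'})^{p'}$, as required.

#### 5.1.3. Proof of Lemma 1

We maintain independent posterior laws $N(\bar\theta_i,\rho_i^2)$ for the $\theta_i$ under $H_1$, starting from $N(0,1)$. At time $t$, let $i$ be the cell containing $u_t$. If $|\bar\theta_i|>R$, declare failure and use the points $u_t$ from then on. Otherwise let $x_t$ be the point of cell $i$ whose relative position is the smallest solution of

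$$\phi(z)=\Big(-\frac{\bar\theta_i}{2R\rho_i},\ \frac1{2\rho_i}\Big). \tag{5.2}$$

This is a Borel choice, and it gives $f_\theta(x_t)=A(x_t)(\theta_i-\bar\theta_i)/\rho_i$. Hence, given the earlier responses,

$$Y_t\sim N\big(-4b,\ w^2+A^2(x_t)\big)$$

under $H_1$, exactly as under $H_0$. The posterior remains a product of Gaussians, and $\rho_i^{-2}$ is multiplied by $1+A^2(x_t)/w^2$.

Each cell is visited at most $n\delta+C\log n\le w^2/a$ times. Therefore $\rho_i^{-2}\le e$ throughout. The right side of (5.2) then lies in $[-1,1]^2$, so a solution exists.

The two joint densities agree on the event of no failure. Their total variation distance is thus at most the probability of failure under $H_1$. Apply Doob's inequality to the submartingales $\exp\{\pm R\,E(\theta_i\mid Y_1,\dots,Y_t)\}$, whose means are at most $e^{R^2/2}$. The failure probability is at most $2e^{-R^2/2}$ per cell, and there are at most $Cn$ cells. □

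#### 5.1.4. The case $s_1<1/p_1$

Use $x_t=u_t$. Compare $m=-4b$, $\sigma^2=2w^2$ with

$$m(x)=-4b+w\sum_{t\le n}\theta_t\Psi\big(\tfrac12+(x-u_t)/h\big),\qquad\sigma^2=w^2,$$

where the $\theta_t$ are i.i.d. $N(0,1)$. For small $h$ the two laws of the responses coincide. Each bump has norm $O(h^{1/p_1-s_1})$. After conditioning on $\max_t|\theta_t|\le\log n$, both hypotheses therefore lie in $\Theta_n$ if $h$ is small enough. The variances differ by $w^2\asymp(\log n)^{-2}$. This completes the proof of Theorem 1. □

### 5.2. Proof of Theorem 2

Fix $n$, and call a quantity *negligible* if it is at most $n^{-\gamma_0}/10$. The discretization parameters below may depend on $n$, the rule and $\Pi$. They do not depend on the pair drawn from $\Pi$.

#### 5.2.1. Reduction to a finite tree

For an integer $k$ and $z\in[0,1]^n$, define finitely valued quantizers by

$$\langle y\rangle_t=2^{-k}(\lfloor2^ky-z_t\rfloor+z_t)\quad\text{if }|y|\le k,\qquad\langle y\rangle_t=0\quad\text{otherwise}.$$

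If $z$ is uniform, the rounding errors of a fixed vector in $[-k,k]^n$ are uniform on $(-2^{-k},0]^n$. By continuity of translation in $L_1$, we can choose $z=z(k)$ so that, along a subsequence,

$$x_t(\langle y_1\rangle_1,\dots,\langle y_{t-1}\rangle_{t-1})\to x_t(y_1,\dots,y_{t-1})\quad\text{a.e., for every }t.$$

The density of $(Y_1,\dots,Y_n)$ in (4.1) is continuous in the design points. By Scheffé's lemma and dominated convergence, quantizing the inputs of the rule changes the law of $(m,\sigma,Y_1,\dots,Y_n)$ negligibly for a suitable $k$.

Call $l=(\langle y_1\rangle_1,\dots,\langle y_{t-1}\rangle_{t-1})$ a *word of depth $t$*, where $1\le t\le n$. Write $x_l$ for its design point. There are finitely many words, and (4.2) holds along every branch. Moving the $x_l$ within $D_1$ by arbitrarily small amounts, less than $1/n$, we make them distinct at negligible cost.

#### 5.2.2. The innovations

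Let $\zeta$ be standard normal conditioned on $|\zeta|\le\log n$. For a large integer $k'$, let $Z$ be the integer nearest to $k'\zeta$ and put $\eta=(EZ^2)^{-1/2}$. The support $\Lambda$ of $\eta Z$ is a finite subset of $[-\frac32\log n,\frac32\log n]$.

Let $U$ be independent and uniform on $[-\frac12,\frac12]$. As $k'\to\infty$, $\eta(Z+U)$ converges in total variation to $\zeta/(E\zeta^2)^{1/2}$. The latter is within $O(n^{-\gamma})$ of $N(0,1)$ for every $\gamma$. For large $k'$ we may therefore replace all the $\xi_t$ in (4.1) by copies of $\eta(Z+U)$, at negligible cost.

The innovations will supply $Z$, and the mean will supply $U$, as in dithered quantization (Schuchman, 1964). Choose $C^\infty$ bumps $0\le\psi_l\le1$ with disjoint supports, such that $\psi_l(x)=1$ exactly when $x=x_l$. With independent copies $U_l$ of $U$, put

$$\tilde m=m+\eta\sum_l\sigma(x_l)U_l\psi_l\qquad\text{on }D_2.$$

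Take $k'$ so large that always $\|\tilde m\|_{s_1p_1q_1}\le M_1$ and $|\tilde m+4b|\le b/2$.

Let $S(x)=\tilde m(x)+\sigma(x)\Lambda$. For $x\ne x_l$, the difference between a point of $S(x_l)$ and a point of $S(x)$ is affine in $U_l$, with slope $\eta\sigma(x_l)\{1-\psi_l(x)\}\ne0$. Using Fubini's theorem, we find that almost surely:

- the sets $S(x_l)$ are pairwise disjoint;
- each of them is disjoint from $S(x)$ for almost every $x\in D_2$.

The compact sets

$$T(x,\omega)=\{\tilde m(x')+\sigma(x')e:\ x'\in D_2,\ |x'-x|\le\omega,\ \operatorname{dist}(e,\Lambda)\le\omega\}$$

decrease to $S(x)$ as $\omega\downarrow0$, and they lie in $[-5b,-3b]$ when $\omega\le1/n$. We now choose nonrandom widths $1/n\ge\omega_n\ge\dots\ge\omega_1>0$, in this order, and set $T_l=T(x_l,\omega_t)$ for $l$ of depth $t$. By the two properties above, the choice can be made so that, outside an event of negligible probability for $(m,\sigma,(U_l))$,

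$$\text{the sets }T_l\text{ are pairwise disjoint}, \tag{5.3}$$

$$\sum_{l\text{ of depth }t}\operatorname{Leb}\{x\in D_2:T(x,\omega_t)\cap T_l\ne\emptyset\}\le e^{-n}\omega_{t+1}^2/n\qquad(t<n). \tag{5.4}$$

The first width chosen, $\omega_n$, can be taken as small as we wish.

A *label* is a word or an extra symbol $*$. Assign distinct points $c_l\in(2,3)$ to the labels. Let $g$ be the density of

$$\varepsilon=(1-\kappa^2)^{1/2}\eta Z+\kappa V,$$

where $V$ is independent and uniform on $[-\sqrt3,\sqrt3]$. Take $\kappa>0$ so small that $|\varepsilon-\eta Z|\le\omega_1$, that $\kappa|\varepsilon|\le\omega_1/2$, and that the intervals $c_l+\kappa[-2\log n,2\log n]$ are disjoint subsets of $(2,3)$. Then $E\varepsilon=0$, $E\varepsilon^2=1$ and $|\varepsilon|\le2\log n$. Since $|\varepsilon|\le2|\zeta|+2$, A3 holds with an absolute constant.

#### 5.2.3. The chain

For a word $l$ of depth $t$, let $\nu_l^0$ be the triangular law on $[x_l-\omega_t/2,x_l+\omega_t/2]$. Let $\nu_*^0$ be uniform on $D_1$. The quantile transform gives a Borel map $Q_l$ into the support of $\nu_l^0$ with $Q_l(\varepsilon)\sim\nu_l^0$.

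Suppose that (5.3) and (5.4) hold. Outside $D_2$ set $\sigma=\kappa$ and

$$\tilde m(y)=\begin{cases}c_\emptyset,&y=x_0,\\ Q_l(e),&y=c_l+\kappa e,\ |e|\le2\log n,\\ c_{(l,\langle y\rangle_t)},&y\in T_l,\ l\text{ of depth }t<n,\\ c_*,&\text{elsewhere},\end{cases}$$

where $\emptyset$ is the empty word. Let $\tilde\Pi$ be the law of $(\tilde m,\sigma)$ given (5.3) and (5.4).

The chain moves in rounds of three steps. In round $t$, with current label $L_t$,

$$\begin{aligned}X_{3t-2}&=c_{L_t}+\kappa\varepsilon_{3t-2},\\ W_t:=X_{3t-1}&=Q_{L_t}(\varepsilon_{3t-2})+\kappa\varepsilon_{3t-1},\\ Y_t:=X_{3t}&=\tilde m(W_t)+\sigma(W_t)\varepsilon_{3t}.\end{aligned} \tag{5.5}$$

If the label is a word $l$ of depth $j$, then $|W_t-x_l|\le\omega_j$ and $Y_t\in T_l$. By (5.3) and induction,

$$L_t=(\langle Y_1\rangle_1,\dots,\langle Y_{t-1}\rangle_{t-1})\quad(t\le n),\qquad L_{n+1}=*. \tag{5.6}$$

Let $\mathcal T$ draw the innovations whose indices are not multiples of 3, rebuild the path from $Y_1,\dots,Y_n$ by (5.6) and the first two lines of (5.5), and return its first $n$ terms. This map does not involve $(m,\sigma,(U_l))$.

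For $t\le n$, equations (5.5) and (5.6) define a process even when (5.3) or (5.4) fails. Up to a negligible error we may therefore drop the conditioning on these events. Now condition on $(m,\sigma)$, on the innovations drawn by $\mathcal T$, and on $Y_1,\dots,Y_{t-1}$. This fixes $l=L_t$ and $W_t$.

For small $\omega_n$, no bump other than $\psi_l$ is nonzero at $W_t$. Earlier rounds used words of smaller depth, so $U_l$ is still uniform and independent of $\varepsilon_{3t}$. The conditional law of $Y_t$ is thus that of

$$m(W_t)+\sigma(W_t)\varepsilon+\eta\sigma(x_l)\psi_l(W_t)U.$$

As $\omega_n\to0$, this converges in total variation to the law of $m(x_l)+\sigma(x_l)\eta(Z+U)$, because $U$ has a density. The convergence is uniform in $l$, in $|W_t-x_l|\le\omega_n$, and in the later choices of widths and of $\kappa$. Summing over $t\le n$ and integrating against $\Pi$, we obtain a negligible error for small $\omega_n$.

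This proves the comparison of laws. It remains to show that the chain satisfies A2 at every time $N$, with constants free of $n$.

#### 5.2.4. Verification of A2

Fix a parameter satisfying (5.3) and (5.4). Let $\nu_l$ be the density of $\nu_l^0$ convolved with the law of $\kappa\varepsilon$. It is the conditional density of $W_t$ given the previous rounds, when $L_t=l$.

*The stationary law.* The labels form a finite homogeneous Markov chain. A word of depth $j<n$ leads to depth $j+1$, and a word of depth $n$ leads to $*$. Since $\nu_*\le1$, (5.4) bounds the probability of a jump from $*$ to depth $j+1$ by $e^{-n}\omega_{j+1}^2/n$. The label chain therefore has a unique stationary law $\varpi$. Since the widths increase with depth, the words of depth $j$ have total $\varpi$-mass at most $e^{-n}\omega_j^2$.

From any starting point, $X$ enters the cycle (5.5) within three steps. It thus has a unique stationary law, namely the average of the three phases under $\varpi$. On $[-b/2,1+b/2]$ its density is $\mu=\frac13\sum_l\varpi_l\nu_l$.

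On that interval $\nu_*=|D_1|^{-1}$. For a word of depth $j$, the supremum and the Lipschitz constant of $\nu_l$ are at most $4\omega_j^{-2}$. Hence, on the same interval,

$$\big\|3\mu-|D_1|^{-1}\big\|_\infty+\operatorname{Lip}(\mu)\le Cne^{-n}. \tag{5.7}$$

As $|D_1|\le6/5$, we get $\mu\ge1/4$ on $D$.

*The kernel estimate.* Let $x\in D$, $h=h_N$ and $F=K_h(\cdot-x)$. The supremum and the total variation of $F$ are at most $C/h$. We may assume $h\le b/2$, since the remaining values of $N$ are bounded. Then

$$(N+1)\mu_N(x)=\sum_{t\le N'}F(W_t),\qquad N'=\lfloor(N+1)/3\rfloor.$$

The points $W_1,\dots,W_n$ are within $2/n$ of points satisfying (4.2), so they satisfy it with a larger constant. Integration by parts and (5.7) give

$$\Big|\sum_{t\le N'\wedge n}\{F(W_t)-3\mu(x)\}\Big|\le C\sqrt N/h.$$

For $t>n$, put $G(l)=\int F\nu_l-3\int F\mu$ and write

$$F(W_t)-3\mu(x)=\Big\{F(W_t)-\int F\nu_{L_t}\Big\}+G(L_t)+3\Big\{\int F\mu-\mu(x)\Big\}.$$

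The last term is $O(h)$ by (5.7). For $\gamma\ge2$, martingale differences satisfy

$$\Big\|\sum_td_t\Big\|_\gamma\le C_\gamma\Big(\sum_t\|d_t\|_\gamma^2\Big)^{1/2} \tag{5.8}$$

by the inequalities of Burkholder and Minkowski. The first terms therefore have a sum of norm at most $C_\gamma\sqrt N/h$.

For the middle terms, let $H(l)$ be the expected sum of $G$ along the label chain started at $l$, up to but excluding its first visit to $*$. In particular $H(*)=0$. With $P$ the transition matrix, $G=H-PH$. Away from $*$ this is the Markov property. At $*$ it follows from $\sum_l\varpi_lG(l)=0$ and the representation of $\varpi$ by excursions from $*$.

We have $|H(l)|\le Cnh^{-1}1_{l\ne*}$. For $t>n$, the event $L_t\ne*$ requires a departure from $*$ within the previous $n$ rounds, so its probability is at most $ne^{-n}$. Thus

$$\|H(L_t)\|_\gamma\le Ch^{-1}n(ne^{-n})^{1/\gamma}\le C_\gamma/h.$$

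Moreover,

$$\sum_{t=n+1}^{N'}G(L_t)=H(L_{n+1})-H(L_{N'+1})+\sum_{t=n+1}^{N'}\{H(L_{t+1})-PH(L_t)\}.$$

By (5.8) this also has norm at most $C_\gamma\sqrt N/h$. Altogether,

$$\|\mu_N(x)-\mu(x)\|_\gamma\le C_\gamma\{N^{-1/2}h^{-1}+h\}\le C_\gamma N^{-(1/2-\vartheta)}.$$

The case $\gamma<2$ follows by Jensen's inequality. This is A2, and Theorem 2 is proved. □

### 5.3. Proof of Theorem 3

By the last remark of Section 3, we may assume $s_1<1$. For $f$ of smoothness $s$, let $e_I(f)$ be its uniform distance on $I$ from the polynomials of degree at most $\lfloor s\rfloor$. Thus $e_I(m)$ refers to constants and $e_I(\sigma^2)$ to degree less than $r$.

**Lemma 2** (approximation). *If $f$ is continuous, $s>1/p$ and $\|f\|_{spq}\le M$, then $\sum_{|I|=h}e_I(f)^p\le Ch^{sp-1}$, the sum being over dyadic intervals.*

**Lemma 3** (deviations). *Let $I$ have length $h\ge n^{-1/3}/2$, and let $f\in\mathcal F_I$ be nonrandom. For every $\gamma$ there is $C$ such that, with probability at least $1-Cn^{-\gamma}$,*

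$$\sup_I|\hat P_I-\sigma^2|\le C\Big\{e_I(\sigma^2)+\sup_I|f-m|^2+\frac{k(f)\log n}{nh}+\sqrt{\frac{\log n}{nh}}\Big\}.$$

Define

$$\lambda_1(a)=\{a^{1/2}(na)^{s_1}\}^{-p_1},\qquad\lambda_2(a)=\{a(na^2)^{s_2}\}^{-p_2}.$$

The definitions of $\beta$ and $\beta_*$ give

$$\lambda_i(n^{-\beta})\le1,\qquad\lambda_i(a_0)\le a_0^{1/\bar s}\qquad(i=1,2). \tag{5.9}$$

Fix a level $j$, and write $a=a_j$, $h=\ell_j$ and $\delta=1/(na)$. By (3.1), $nha\ge1$.

*Approximation of the mean.* Given $I$ of length $h$, bisect its subintervals $J$ as long as $e_J(m)>\sqrt a$, as in Birman and Solomjak (1967). Rounding the resulting constants gives $f_I\in\mathcal F_I$ with

$$\sup_I|f_I-m|\le\sqrt a+1/n,\qquad k(f_I)\le1+2nha+k_I'.$$

Here $k_I'$ counts the dyadic $J\subset I$ with $|J|<\delta$ and $e_J(m)>\sqrt a$. By Lemma 2 and $s_1p_1>1$,

$$\sum_{|I|=h}k_I'\le Ca^{-p_1/2}\delta^{s_1p_1-1}=Cna\,\lambda_1(a). \tag{5.10}$$

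*Bad intervals.* For a large constant $C_1$, call $I$ *bad* at level $j$ if $k_I'>C_1nha$ or $e_I(\sigma^2)>C_1a$.

There are no bad intervals at level 0. Indeed $h\asymp a_0^{1/\bar s}$, so (5.9) and (5.10) give $k_I'\le Cnha_0$, and Lemma 2 gives $e_I(\sigma^2)\le Ch^{\bar s}\le Ca_0$.

At level $j\ge1$, intervals that are bad for the first reason have total length at most $C\lambda_1(a)$, by (5.10). If $a\ge n^{-\bar s/(2\bar s+1)}$, then $h^{\bar s}\le a$ and the second reason does not occur. Otherwise $h\le(na^2)^{-1}$, and Lemma 2 bounds the total length concerned by $C(h^{s_2}/a)^{p_2}\le C\lambda_2(a)$.

*The risk.* Apply Lemma 3, (3.1) and a union bound. For large $K_0$, outside an event of probability $O(n^{-p'})$, we have $|\hat Q_j-\sigma^2|\le\tau_j$ on every interval that is not bad at level $j$, for all $j$.

Suppose that $x$ lies in no bad interval of levels $0,\dots,j$. By induction, $|f_j(x)-\sigma^2(x)|\le\tau_j$: each step projects onto an interval containing $\sigma^2(x)$, which cannot increase the error. If $j\ge1$ is the first level at which $x$ lies in a bad interval, the final error at $x$ is therefore at most

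$$\tau_{j-1}+\sum_{i\ge j-1}\tau_i\le6\tau_j.$$

It follows that

$$E\int_D|\hat\sigma_n^2-\sigma^2|^{p'}\le C(\log n)^{p'}\Big[n^{-\beta p'}+\sum_{j=1}^{j_n}a_j^{p'}\{\lambda_1(a_j)+\lambda_2(a_j)\}\Big].$$

Each function $a^{p'}\lambda_i(a)$ is monotone on $[n^{-\beta},a_0]$. By (5.9) it is bounded there by

$$n^{-\beta p'}\vee a_0^{p'+1/\bar s}=n^{-\alpha p'}.$$

Since $j_n\le C\log n$ and $p'\ge1$, the theorem follows. □

### 5.4. Proof of Lemma 2

Let $P_J$ be a best $L_p(J)$ approximation of $f$ of degree at most $\lfloor s\rfloor$, with error $d_J$. Whitney's inequality, in its summed form, gives

$$\sum_{|J|=2^{-i}}d_J^p\le C\omega_{\lfloor s\rfloor+1}(f,2^{-i})_p^p\le C2^{-isp}$$

(DeVore and Lorentz, 1993, Chs. 6 and 12). Telescope the $P_J$ along the intervals containing a given point. By continuity of $f$ and equivalence of norms on polynomials,

$$e_I(f)\le C\sum_{i:\,2^{-i}\le h}2^{i/p}\max_{J\subset I,\ |J|=2^{-i}}d_J.$$

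Minkowski's inequality now gives $(\sum_Ie_I(f)^p)^{1/p}\le Ch^{s-1/p}$. □

### 5.5. Proof of Lemma 3

*The design.* By A2 and Markov's inequality, outside an event of probability $O(n^{-\gamma})$ we have $\mu_n\ge v/2$ at all odd multiples of $h_n$ in $D$. The open interval of radius $h_n$ about each of these points then contains at least $vnh_n/(2\|K\|_\infty)$ observations. Hence every interval $J\subset D$ with $|J|\ge8h_n$ contains at least $c_0n|J|$ of $X_0,\dots,X_{n-1}$. As $\vartheta>1/3$, this applies to the $2r$ parts of $I$, so $\#S_I=N_I\asymp nh$.

Let $\mathbf u(x)=(1,z,\dots,z^{r-1})^\top$, where $z$ is the relative position of $x$ in $I$. Group the retained points of the odd-numbered parts into $r$-tuples, with one point from each part. Within a tuple, the points are at least $h/(2r)$ apart. Lagrange interpolation shows that the smallest eigenvalue of $N_I^{-1}\sum_{S_I}\mathbf u(X_t)\mathbf u(X_t)^\top$ is at least $c$.

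Put $\Delta_t=\hat m_{I,t}(X_t)-m(X_t)$ and $\xi_t=\sigma(X_t)\varepsilon_{t+1}$. The squared residual equals

$$\sigma^2(X_t)+\Delta_t^2+\zeta_t,\qquad\zeta_t=\xi_t^2-\sigma^2(X_t)-2\Delta_t\xi_t.$$

The normal equations therefore give

$$\sup_I|\hat P_I-\sigma^2|\le C\Big\{e_I(\sigma^2)+\frac1{N_I}\sum_{S_I}\Delta_t^2+\frac1{N_I}\Big|\sum_{S_I}\mathbf u(X_t)\zeta_t\Big|\Big\}. \tag{5.11}$$

*The martingale term.* Given the past, $\zeta_t$ is centred and uniformly sub-exponential, by A3 and $|\Delta_t|\le2B$. The selection of times is predictable and retains at most $N_I$ of them. Each coordinate $M$ of the last sum in (5.11) thus satisfies $Ee^{uM}\le e^{Cu^2N_I}$ for $|u|\le c$. Taking $u=\pm(\log n/N_I)^{1/2}$ gives $|M|\le C(N_I\log n)^{1/2}$ with probability at least $1-2n^{-\gamma}$.

*The prediction error.* For $f'\in\mathcal F_I$, write $d_t(f')=f'(X_t)-m(X_t)$, and set

$$Z_t=\sum_{f'}\pi_{f'}\exp\Big[-\chi\sum_{i\in S_I,\ i<t}\{d_i(f')^2-2\xi_id_i(f')\}\Big].$$

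The normalized summands are the weights defining $\hat m_{I,t}$. For $t\in S_I$ and $d=d_t(f')$, the choice of $\chi$ gives

$$E\big(e^{-\chi(d^2-2\xi_td)}\mid X_0,\dots,X_t\big)\le e^{-\chi d^2/2}\le1-\chi d^2/4.$$

Averaging over $f'$ and using Jensen's inequality, we obtain $E(Z_{t+1}\mid X_0,\dots,X_t)\le Z_te^{-\chi\Delta_t^2/4}$. Hence

$$E\Big[Z_n\exp\Big(\frac\chi4\sum_{S_I}\Delta_t^2\Big)\Big]\le1.$$

Let $\varrho=\sup_I|f-m|$. Keeping only the term $f'=f$ in $Z_n$ gives $EZ_n^{-1}\le\pi_f^{-1}e^{2\chi N_I\varrho^2}$. By the Cauchy–Schwarz inequality,

$$E\exp\Big(\frac\chi8\sum_{S_I}\Delta_t^2\Big)\le\pi_f^{-1/2}e^{\chi N_I\varrho^2}.$$

Since $\log(1/\pi_f)\le Ck(f)\log n$, Markov's inequality yields

$$\sum_{S_I}\Delta_t^2\le8N_I\varrho^2+Ck(f)\log n$$

with probability at least $1-n^{-\gamma}$. Substituting the two bounds in (5.11) proves the lemma. □
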